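# Optimal data collection design for polynomial-time learners: under cryptographic assumptions, quantity is no general substitute for precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work connects the optimal design of data collection with computational learning theory. In linear regression, the large-sample generalization error depends on the number of examples and on the precision of their labels only through their product. We show that, for polynomial-time learners and under cryptographic assumptions, no such exchange rule is valid for all function classes. The setting is regression with Gaussian label noise and uniformly random inputs, each labeled once. Suppose that learning parity with noise in dimension $n$ is hard at the rates $n^{-\gamma}$, $0<\gamma<1$. Then, for each noise level $\sigma_*$, some class of three-valued functions, with amplitude of order $\sqrt{\ln n}$, is efficiently learnable at level $\sigma_*$ but at no larger constant level, from any polynomial number of examples. Assuming only one-way functions, we obtain classes of constant amplitude for which a prescribed constant multiple of slightly noisier examples is useless. It follows that one design can replace another on all efficiently solvable problems if and only if it can reproduce it by discarding examples and adding noise. When labels cost between $c_{\min}$ and $c_{\max}$, the cheapest design that replaces all designs of a given budget costs $1+\ln(c_{\max}/c_{\min})$ times that budget, whatever the returns to scale.

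**Keywords** Optimal data collection · Precision of supervision · Computational sample complexity · Learning parity with noise · Comparison of experiments

## 1 Introduction

A fixed supervision budget can buy many rough labels or a few accurate ones. Gnecco, Nutarelli and Selvi (2021) solved this choice for the fixed effects generalized least squares (FEGLS) panel data model. For long panels, they found that the generalization error is proportional to the noise variance divided by the number of examples. Hence, if precision grows as the power $\alpha$ of the cost per example, the cheapest labels are optimal for $\alpha<1$ and the most expensive ones for $\alpha>1$. The same rule had emerged for several simpler linear models. In a more general setting, van Rooyen and Williamson (2015) derived risk bounds in which each type of corrupted example counts with a fixed weight, and proposed using these weights to decide which data to buy.

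All these analyses treat quantity and precision as substitutes: a slight loss of precision is compensated by slightly more examples. However, data are useful only if some feasible algorithm can learn from them. We ask which substitutions remain valid for all function classes when the learner must run in polynomial time.

Under cryptographic assumptions, only the trivial ones do. We consider Gaussian noise and uniformly random inputs, each labeled once, and prove the following.

1. Assuming that low-noise learning parity with noise (LPN) is hard, there is a class with a sharp threshold in both sample size and noise level. About $N$ examples at level $\sigma_*$ suffice for efficient learning. Yet $0.99N$ noiseless examples, together with any polynomial number of examples at level $1.01\sigma_*$, are useless. The amplitude of this class grows like $\sqrt{\ln N}$.
2. Assuming only one-way functions, the same happens at constant amplitude, with $KN$ noisier examples for any prescribed constant $K$.
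3. Consequently, if one-way functions exist, a design can replace another on all problems exactly when it has at least as many examples at or above every precision. This yields the optimal class-independent design in closed form, and the solution does not involve $\alpha$.

The obstruction is computational: with unlimited time, these classes can be learned from $o(N)$ examples at any fixed noise level. The closest earlier work is Decatur, Goldreich and Ron (1999), who showed that efficient learners may need many more examples than unrestricted ones. To our knowledge, a separation between two arbitrarily close Gaussian noise levels was not known.

Section 2 fixes the model and the assumptions. Section 3 states the thresholds, and Section 4 derives the optimal design. Section 5 discusses related work and open cases. The longer proofs are in the Appendices.

## 2 Background

A *problem* is a sequence of finite sets $\mathcal F_n$ of functions $f:\{0,1\}^{d(n)}\to[-A,A]$, where $n$ ranges over the powers of two. The dimension $d(n)$ and the circuit sizes of the functions are polynomially bounded, and $A=A(n)$ is called the *amplitude*. An example with *noise level* $\sigma$, or *precision* $\sigma^{-2}$, is a pair $(x,z)$ with

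$$z=f(x)+\sigma\xi, \tag{1}$$

where $x$ is uniform and $\xi$ is an independent standard Gaussian variable. Examples are independent and may have different noise levels.

A learner knows the problem and the noise levels. It maps a training set and an independent uniform test input $x^{test}$ to a prediction $h$. Its normalized generalization error is

$$R(f):=A^{-2}\,\mathbb E\{(h-f(x^{test}))^2\}. \tag{2}$$

The learner *succeeds* if $\max_fR(f)\to0$ as $n\to\infty$. It *fails completely* if $\max_fR(f)\ge1-o(1)$, which is no better than predicting zero. It is *efficient* if it is a randomized circuit of size polynomial in $n$. The learners we construct are ordinary polynomial-time algorithms, given the parameters of the problem.

Sample sizes are rounded to integers. Real numbers are handled to polynomially many bits; this affects our simulations only negligibly and is not tracked.

Two sequences of distributions are *indistinguishable* if every polynomial-size circuit separates them with advantage $n^{-\omega(1)}$. An *LPN sample of rate $\rho$* for $s\in\mathbb F_2^n$ is a pair $(a,\langle a,s\rangle+e)$, with $a$ uniform and $e$ an independent Bernoulli$(\rho)$ bit.

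**Assumption 1.** There exist one-way functions secure against polynomial-size circuits.

**Assumption 2.** For every constant $\gamma\in(0,1)$, polynomially many LPN samples of rate $n^{-\gamma}$, for a uniform $s\in\mathbb F_2^n$, are indistinguishable from uniform pairs. Here $n$ ranges over all large integers.

The LPN assumption goes back to Blum et al. (1993). Alekhnovich (2003) used rates of order $n^{-1/2}$, and Brakerski et al. (2019) used the still lower rate $\log^2n/n$. Assumption 2 implies Assumption 1 (Goldreich 1990).

Assumption 1 provides *pseudorandom functions* (Håstad et al. 1999; Goldreich et al. 1986). These are polynomial-time computable maps $G_k$ whose oracle, for a uniform key $k$, is indistinguishable from that of a random function. We use inputs of $n$ bits, keys of $\lceil\sqrt n\rceil$ or $n$ bits, and outputs of constant length.

**Remark 2.1.** To prove complete failure, we draw $f$ at random and regard the test pair as one more noiseless example. We may assume $|h|\le A$, and then

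$$A^2\,\mathbb E\{R(f)\}\ge\mathbb E\{f(x^{test})^2\}-2\,\mathbb E\{h\,f(x^{test})\}.$$

In our problems, $|f(x^{test})|=A$ with probability $1-o(1)$. So it suffices to pass, with $o(1)$ distinguishing advantage, to data in which the sign of the test label is an independent fair coin, outside an event of probability $o(1)$.

**Remark 2.2.** Model (1) covers FEGLS panels whose slope depends on the characteristics $x_i$ of unit $i$. Let

$$z_{i,t}=\eta_i+f(x_i)d_t+\varepsilon_{i,t},\qquad t=1,\dots,T,$$

where $d\in\mathbb R^T$ is known and non-constant, and $\varepsilon_i\sim\mathcal N(0,\sigma^2\Psi)$ with $\Psi$ known and positive definite. Let $Q$ be the de-meaning matrix and $\Phi=Q\Psi Q$. The FEGLS estimate of the slope of unit $i$ is a label of the form (1), with precision $\sigma^{-2}d^\top\Phi^+d$. The de-meaned residuals are independent of it, and their law does not depend on $f$. Hence a de-meaned unit and an example can be efficiently converted into each other.

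## 3 Generalization error of efficient learners and its sharp thresholds

The first result, proved in Appendix 1, shows that no polynomial number of examples can compensate for a small loss of precision.

**Theorem 3.1.** *Let Assumption 2 hold, and let $\sigma_*>0$. There is a problem whose functions take values in $\{-A,0,A\}$, with $A=(1+o(1))\sigma_*\sqrt{2\ln n}$, such that the following hold with $N=4n^2$, for all constants $\delta\in(0,1)$ and $\bar\sigma>\sigma_*$.*

*(a) An efficient learner succeeds with $(1+\delta)N$ examples of noise levels at most $\sigma_*$.*

*(b) Every efficient learner fails completely when given $(1-\delta)N$ examples of arbitrary noise levels, zero included, together with polynomially many examples of noise levels at least $\bar\sigma$.*

*(c) A learner with unlimited time succeeds with $o(N)$ examples of any fixed noise level.*

*Moreover, for large $n$, any error $\epsilon\in(0,1)$ can be reached for all $f$ in time polynomial in $n$ and $1/\epsilon$, using examples of noise levels at most $\sigma_*$.*

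For a given $\bar\sigma$, the proof needs Assumption 2 for just one exponent larger than $(\sigma_*/\bar\sigma)^2$. For instance, the rate $n^{-1/2}$ suffices when $\bar\sigma>\sqrt2\,\sigma_*$.

If the number of noisier examples is limited to a constant multiple of $N$, then one-way functions suffice and the amplitude need not grow. The proof is in Appendix 2.

**Theorem 3.2.** *Let Assumption 1 hold. Fix $0<\sigma_*<\bar\sigma$, $\delta\in(0,1)$ and $K\ge1$. There are a constant $A$, a problem with values in $\{-A,0,A\}$, and a polynomially bounded $N\to\infty$ for which (a) and (c) hold, and (b) holds with $KN$ in place of "polynomially many".*

Combining several thresholds gives any non-decreasing step function as a trade-off curve (see Appendix 1).

**Corollary 3.3.** *Let Assumption 2 hold. Fix $0=\sigma_0<\sigma_1<\dots<\sigma_L$ and polynomially bounded sequences $4n^2\le N_1\le\dots\le N_L$. There is a problem of amplitude $O(\sqrt{\ln n})$ with the following properties, for every constant $\delta\in(0,1)$.*

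- *At a fixed noise level $\sigma\in(\sigma_{l-1},\sigma_l]$, an efficient learner succeeds with $(1+\delta)N_l$ examples, and all efficient learners fail completely with $(1-\delta)N_l$ examples.*
- *At a fixed noise level $\sigma>\sigma_L$, all efficient learners fail completely with polynomially many examples.*

The main difficulty in Theorem 3.1 is that Gaussian labels reveal their own reliability. A learner with many examples can keep only the rare labels that are almost unambiguous. For two-valued functions, this always works.

**Proposition 3.4.** *Fix $0<\sigma_*<\bar\sigma$, and consider a problem with values in $\{-A,A\}$. If an efficient learner succeeds with $N\ge n$ examples of noise level $\sigma_*$, then another succeeds with $N^{O(1)}$ examples of noise level $\bar\sigma$.*

Thus, Theorem 3.1 uses the fewest possible values. Its construction places all the decisive information in the middle value $0$. The likelihood ratio of $0$ against a random sign times $A$ is at most $e^{A^2/(2\sigma^2)}$, wherever the label falls, so selecting labels cannot push their reliability beyond this bound.

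Even with two values, the exchange can be far worse than the linear rule predicts, and for a familiar class.

**Proposition 3.5.** *Consider the parities $f_s(x)=A(-1)^{\langle s,x\rangle}$ on $\mathbb F_2^n$, with $A^2=\frac12\sigma_*^2\ln n$ and noise variance $\omega\sigma_*^2$, where $\omega\ge1$ is constant. Let*

$$\beta:=\frac{(\omega+1)^2}{4\omega}.$$

*For every constant $\epsilon>0$, an efficient learner succeeds with $n^{\beta+\epsilon}$ examples. Under Assumption 2, all efficient learners fail completely with $n^{\beta-\epsilon}$ examples.*

For example, doubling the noise level from $\sigma_*$ raises the required sample size from $n^{1+o(1)}$ to $n^{25/16+o(1)}$. Both propositions are proved in Appendix 3.

## 4 Optimal choice of training set size and label precision for efficient learners

A *design* is a nonzero finite measure $\mu$ on precisions, with compact support in $(0,\infty)$. At scale $C$, it prescribes the training set $\mu_C$ which, for every $u>0$, has exactly $\lfloor C\mu([u,\infty))\rfloor$ examples of precision at least $u$.

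We say that $\mu$ *replaces* $\nu$ if the following holds for every problem, every polynomially bounded $C=C(n)\to\infty$, and every constant $\delta>0$: whenever an efficient learner succeeds with $\nu_C$, an efficient learner succeeds with $\mu_{(1+\delta)C}$.

**Theorem 4.1.** *Under Assumption 1, $\mu$ replaces $\nu$ if and only if*

$$\mu([u,\infty))\ge\nu([u,\infty))\quad\text{for all }u>0. \tag{3}$$

*If (3) fails, there are a problem of constant amplitude, a scale $C$ and a constant $\delta>0$ such that an efficient learner succeeds with $\nu_C$, while all efficient learners fail completely with $\mu_{(1+\delta)C}$.*

*Proof.* Under (3), the $i$-th largest precision in $\mu_{(1+\delta)C}$ is at least the $i$-th largest in $\nu_C$. So $\nu_C$ can be reproduced by adding Gaussian noise and discarding the extra examples.

Suppose that (3) fails at $u$, and set $m_\nu:=\nu([u,\infty))$. As $u'\uparrow u$, the mass $\mu((u',\infty))$ decreases to $\mu([u,\infty))$. Hence there is $u'\in(0,u)$ with $m_\mu:=\mu((u',\infty))<m_\nu$. Choose $\delta\in(0,1)$ such that

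$$(1+\delta)(1+2\delta)m_\mu\le(1-\delta)m_\nu.$$

Apply Theorem 3.2 with $\sigma_*=u^{-1/2}$, $\bar\sigma=(u')^{-1/2}$ and $K=1+6\mu((0,\infty))/m_\nu$, and let $C=(1+2\delta)N/m_\nu$.

For large $n$, the set $\nu_C$ has at least $(1+\delta)N$ examples of noise level at most $\sigma_*$, so (a) applies. The set $\mu_{(1+\delta)C}$ has at most $(1-\delta)N$ examples of noise level below $\bar\sigma$, and at most $KN$ examples in total, so (b) applies. □

Now let the cost per example be $c\in[c_{\min},c_{\max}]$, with $c_{\min}>0$. Let the resulting precision $\tau(c)>0$ be continuous and strictly increasing. The model of Gnecco et al. (2021) is $\tau(c)\propto c^\alpha$. Spending a unit budget at the single cost $c$ gives the design $\nu^{(c)}$ with mass $1/c$ at $\tau(c)$.

By Theorem 4.1, no design $\nu^{(c)}$ replaces another one. Under Assumption 2, any prescribed cost $c_*$ is the optimal single cost for some problem. Indeed, apply Theorem 3.1 with $\sigma_*=\tau(c_*)^{-1/2}$. The budget needed at cost $c\ge c_*$ is asymptotically $Nc$, whereas no polynomial budget suffices at cost $c<c_*$. So the optimal cost cannot be inferred from $\alpha$.

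It is then natural to seek one training set that serves all problems. Write $M(c):=\mu([\tau(c),\infty))$ for a design $\mu$ supported on the available precisions. By Theorem 4.1, the cheapest design that replaces every $\nu^{(c)}$ solves

$$\text{minimize }\ c_{\min}M(c_{\min})+\int_{c_{\min}}^{c_{\max}}M(c)\,dc\quad\text{s.t. }M(c)\ge\frac1c\ \text{ for all }c. \tag{4}$$

The objective is the cost of $\mu$ per unit of scale. Since $M$ is left-continuous, the unique solution is $M(c)=1/c$. By Markov's inequality, this solution also satisfies (3) against every design of cost at most one. This proves the following.

**Corollary 4.2.** *Under Assumption 1, the least cost of a design that replaces all designs of cost at most one is*

$$1+\ln\frac{c_{\max}}{c_{\min}}. \tag{5}$$

*The optimal design is unique. At scale $C$, it spends*

$$c_i=\min\{c_{\max},\,C/i\},\qquad i=1,\dots,\lfloor C/c_{\min}\rfloor, \tag{6}$$

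*on its $i$-th example, whatever the function $\tau$.*

A design with a single cost level has the same guarantee only if it uses $c_{\max}$ and spends at least $c_{\max}/c_{\min}$ times the budget. For a cost ratio of $100$, the factor (5) is about $5.6$.

**Remark 4.1.** The training set (6) also reproduces any sequential rule of budget $C$ that fixes each cost before seeing the corresponding input. Serve each request with the unused example of largest index whose cost is high enough, adding noise as needed. Suppose that a request cannot be served. There are at most $C/c_{\min}$ requests, so some example is unused; let $i$ be the smallest unused index. This request, and the $i-1$ requests served by smaller indices, all exceed $c_i$. Then $c_i<c_{\max}$, so $c_i=C/i$, and the rule has exceeded its budget.

## 5 Discussion and possible extensions

The plan of hiding the key of a pseudorandom function in a rarely sampled part of the domain, through a code with a secrecy property, is due to Decatur et al. (1999), who also treated classification noise. Related gaps between efficient and unrestricted learners appear in Servedio (2000) and Shalev-Shwartz et al. (2012). Those works compare two kinds of learners on the same kind of data, whereas we compare efficient learners on different kinds of data.

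Separations between widely different noise levels are known. Parities are easy to learn without noise and are believed to be hard with it. Song et al. (2021) showed that a periodic neuron is efficiently learnable with exponentially small noise, but hard with polynomially small noise under lattice assumptions. Blanc et al. (2025) separated two adversarial noise models.

Condition (3) guarantees that one experiment can simulate the other, in the sense of Blackwell (1953). Ishai et al. (2022) showed that simulation is likewise the only obstacle to computationally secure wiretap coding, using a strong form of obfuscation. Appendix 2 combines the coset coding of Wyner (1975) with the detection threshold for sparse Gaussian means (Donoho et al. 1992). Proposition 3.4 is in the spirit of the rejection kernels of Brennan et al. (2018).

Theorem 3.1 also bears on repeated labeling. Khetan et al. (2018) and Dorner and Hardt (2024) describe settings in which each input is best labeled once. For our class, at a noise level in $(\sigma_*,\sqrt2\sigma_*]$, averaging two independent labels per input permits efficient learning, while one label per input does not.

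The results have limits. The hardness statements are conditional, as they must be: the search in part (c) would be efficient if $\mathrm P=\mathrm{NP}$. Apart from the parities, the classes are constructed for the purpose, so the results rule out general design rules and leave the linear analysis intact. We have not obtained the superpolynomial separation of Theorem 3.1 at constant amplitude, nor its analogue for binary labels flipped at two constant rates. Both seem to require a new idea.

## Appendix 1: proofs of Theorem 3.1 and Corollary 3.3

Let $g:=(\ln n)^{1/4}$ and $A:=\sigma_*(\sqrt{2\ln n}+2g)$. An input $x=(j,a,b,r,w)$ has independent components. The *layer* $j\in\{0,\dots,n\}$ is the number of leading zero blocks among $n$ blocks of $\log_2n$ bits, so that $\mathrm{Prob}(j\ge i)=n^{-i}$ for $0\le i\le n$. The other components are uniform:

$$a\in\mathbb F_2^n,\qquad b\in\mathbb F_2,\qquad r\in\{0,1\}^n,\qquad w\in\{0,1\}^2.$$

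A function is specified by $s_1,\dots,s_n\in\mathbb F_2^n$. Let the key $k_{j-1}$ consist of the first $\lceil\sqrt n\rceil$ bits of $s_j$, and let $k_n$ be the zero key. With the *mask* $(u,v):=w\oplus G_{k_j}(r)$, define

$$f(x):=\begin{cases}0,&\text{if }j\ge1,\ u=0\text{ and }b=\langle a,s_j\rangle,\\(-1)^vA,&\text{otherwise.}\end{cases} \tag{A.1}$$

Thus each layer hides the key of the preceding one. Because of $w$, the mask is uniform and independent of $(j,a,b)$ for every fixed $f$.

**Proof of Theorem 3.1.** The proof has six steps.

(i) *For $j\ge1$ and constant $\delta'>0$, the vector $s_j$ is efficiently recovered, with probability $1-o(1)$, from $(1+\delta')4n$ examples of layer $j$ with noise levels at most $\sigma_*$.*

Keep the examples with $|z|\le\sigma_*g$, and solve their equations $b=\langle a,s_j\rangle$. An example with $f(x)=\pm A$ is kept with probability at most

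$$\exp\left(-\tfrac12(\sqrt{2\ln n}+g)^2\right)=o(1/n).$$

So, with probability $1-o(1)$, all the kept equations are correct.

An example has $f(x)=0$ and is kept with probability $\frac14-o(1)$, independently of $a$. Hence, with probability $1-o(1)$, there are at least $(1+\delta'/2)n$ such examples, and their independent uniform vectors $a$ span $\mathbb F_2^n$. These bounds are uniform in $j$ and $f$.

(ii) *Part (a) and the final assertion hold.*

Layer $1$ has probability $(1-1/n)/n$. Among $(1+\delta)4n^2$ examples, at least $(1+\delta/2)4n$ belong to it with probability $1-o(1)$. Step (i) gives $s_1$, hence $k_0$, hence $f$ on layer $0$. Predicting zero elsewhere contributes at most $1/n$ to (2).

For a target error $\epsilon$, let $J:=\min\{n,\lceil\log_n(2/\epsilon)\rceil\}$. Each layer $j\le J$ has probability at least $\epsilon/(4n)$. In each of the layers $1,\dots,J$, repeat step (i) on $O(\ln(n/\epsilon))$ disjoint batches and take the majority answer. In time polynomial in $n$ and $1/\epsilon$, this recovers $s_1,\dots,s_J$ except with probability $\epsilon/8$.

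These vectors determine $f$ on the layers below $J$, and everywhere if $J=n$. The undetermined inputs have probability at most $\epsilon/2$, and we predict zero there. The error is at most $4\cdot\epsilon/8+\epsilon/2=\epsilon$.

(iii) *Let $\delta',\gamma\in(0,1)$ be constant, and let $s$ be uniform. The following data are jointly indistinguishable from a uniform string: the first $\lceil\sqrt n\rceil$ bits of $s$, a list of $\lfloor(1-\delta')n\rfloor$ LPN samples of rate $0$, and polynomially many LPN samples of rate $n^{-\gamma}$.*

This is a standard reduction of dimension. A sample of rate $\rho_0<1/2$ can be given any rate $\rho\in[\rho_0,1-\rho_0]$ by flipping its last bit with probability $(\rho-\rho_0)/(1-2\rho_0)$. This operation preserves uniform pairs.

Draw the vectors $a$ of the rate-$0$ samples. Let $H$ have as rows the first $\lceil\sqrt n\rceil$ coordinate vectors followed by these vectors. It has $n-n'$ rows, where $n'\ge\delta'n/2$ for large $n$, and full row rank except with probability $2^{-n'}$. Complete $H$ to an invertible matrix $B$, and write $Bs=(y_1,y_2)$. Then $y_1=Hs$ and $y_2\in\mathbb F_2^{n'}$ are independent and uniform.

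Take $\gamma'\in(\gamma,1)$, so that $(n')^{-\gamma'}\le n^{-\gamma}$ for large $n$. Suppose we receive pairs $(a_2,b_2)$ which are either LPN samples for $y_2$ of rate $(n')^{-\gamma'}$, or uniform. Choose $y_1$ uniformly; it supplies the revealed bits and the labels of the rate-$0$ samples. For each received pair, choose a uniform $a_1$, form

$$\left(B^\top(a_1,a_2),\ b_2+\langle a_1,y_1\rangle\right),$$

and raise its rate to $n^{-\gamma}$. Up to the rank failure, the two cases give the stated data and a uniform string, respectively. Assumption 2 proves the claim.

(iv) *If the mask is uniform and independent of the input, an example of layer $j\ge1$ is, given its label, an LPN sample for $s_j$ of known rate.*

Let $e=b+\langle a,s_j\rangle$. The pair $(e,z)$ is independent of $(a,r,w)$, and its law does not depend on $s_j$. At noise level $\bar\sigma$, let $\varphi$ be the $\mathcal N(0,\bar\sigma^2)$ density, and set

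$$\psi(z):=\frac{\varphi(z-A)+\varphi(z+A)}2,\qquad\Lambda(z):=\frac{\psi(z)}{\varphi(z)}=e^{-A^2/(2\bar\sigma^2)}\cosh\frac{Az}{\bar\sigma^2}. \tag{A.2}$$

The label has density $\frac14\varphi+\frac34\psi$. By Bayes' formula,

$$\mathrm{Prob}(e=1\mid z)=\frac{2\Lambda(z)}{1+3\Lambda(z)}\in\left[\frac12e^{-A^2/(2\bar\sigma^2)},\ \frac23\right]. \tag{A.3}$$

The lower endpoint is $n^{-(\sigma_*/\bar\sigma)^2+o(1)}$. Fix $\gamma\in((\sigma_*/\bar\sigma)^2,1)$. For large $n$, the rate (A.3) lies in $[n^{-\gamma},1-n^{-\gamma}]$ for every real $z$.

For a noiseless example, the rate is $2/3$ if $z=\pm A$, and $0$ if $z=0$. Therefore, an example can be generated by first drawing its label and then adjusting the rate of an LPN sample. A rate-$0$ sample is needed only for a noiseless label equal to zero.

(v) *Part (b) holds.*

Since noise can be added, it suffices to consider $(1-\delta)N+1$ noiseless examples, including the test pair, and polynomially many examples at level exactly $\bar\sigma$. Draw $s_1,\dots,s_n$ independently and uniformly.

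Call an example *blank* if $f(x)$ is replaced by a fresh random value before noise is added. In layer $0$, this value is $\pm A$ with equal probabilities. In the other layers, it is $0,A,-A$ with probabilities $\frac14,\frac38,\frac38$. Let $D_i$ be the distribution of the data when all the examples in layers $j\ge i$ are blank. The real data are negligibly far from $D_n$, because layer $n$ has probability $n^{-n}$.

We show that $D_{i+1}$ and $D_i$ are indistinguishable for $0\le i<n$. In $D_{i+1}$, the vector $s_{i+1}$ is used only through the evaluations of $G_{k_i}$ in layer $i$. So $G_{k_i}$ can be replaced by a random function. Except with negligible probability, the strings $r$ are distinct, and then the masks in layer $i$ are uniform and independent of everything else. For $i=0$, this is $D_0$.

For $i\ge1$, the number of noiseless zero labels in layer $i$ now has mean at most

$$\frac{(1-\delta)4n^2+1}{4n}\le(1-\delta)n+1.$$

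It exceeds $(1-\delta/2)n$ with probability $e^{-\Omega(n)}$. Outside this event, all the data can be generated from those of step (iii), with $s=s_i$ and $\delta'=\delta/2$:

- generate layer $i$ as in step (iv);
- use the revealed bits as $k_{i-1}$, and draw $s_1,\dots,s_{i-1}$ to generate the lower layers;
- leave the higher layers blank.

If the data of step (iii) are replaced by a uniform string, layer $i$ becomes blank and $k_{i-1}$ remains uniform. The result is $D_i$.

The reductions have a common polynomial size bound, and a circuit may have the worst index $i$ built in. Hence the $n$ advantages have a negligible sum. In $D_0$, the sign of the test label is an independent fair coin, so Remark 2.1 applies.

(vi) *Part (c) holds.*

The restriction of $f$ to layer $0$ is one of at most $2^n$ functions $\tilde f$ with values $\pm A$. Take $n^{3/2}$ examples, and choose the $\tilde f$ that maximizes the average of $z\tilde f(x)/A^2$ over those in layer $0$. The summands are sub-Gaussian with bounded parameter. By a union bound, with probability $1-o(1)$, all these averages are within $O(n^{-1/4})$ of their means. The true function has mean $1$, so the selected function agrees with it on a fraction $1-o(1)$ of the inputs. □

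**Proof of Corollary 3.3.** Use $L$ disjoint copies of the layers $1,\dots,n$, attached to a common layer $0$. Copy $l$ uses the amplitude computed from $\sigma_*=\sigma_l$, and layer $0$ uses the largest amplitude. Layer $j$ of copy $l$ has probability $q_ln^{-(j-1)}$, where $q_l=(1+o(1))4n/N_l$ is dyadic with $O(\ln n)$ bits. Layer $0$ has the remaining probability, which is $1-O(1/n)$. The vectors $s_1$ of all the copies share the prefix $k_0$; all other parameter bits are separate.

For $\sigma\le\sigma_l$, step (i) recovers $k_0$ from copy $l$ with $(1+\delta)N_l$ examples.

For the lower bounds, apply step (v) to one copy at a time, down to its layer $1$. In a copy with $\sigma_{l'}<\sigma$, step (iv) handles polynomially many examples. A copy with $\sigma_{l'}\ge\sigma$ has $N_{l'}\ge N_l$, so its examples may be treated as noiseless: the mean number of zero labels per layer is at most $(1-\delta+o(1))n$. When layer $1$ of a copy is processed, step (iii) supplies $k_0$, and the reduction draws the remaining bits of the other copies itself. Once all the copies are blank, replace $G_{k_0}$ by a random function and apply Remark 2.1. □

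## Appendix 2: proof of Theorem 3.2

Fix $\tilde\sigma\in(\sigma_*,\bar\sigma)$ and $\theta\in(\sigma_*/\tilde\sigma,1)$. For a positive integer $q$, to be chosen later, define $p$ and $A$ by

$$p:=2^{-q}=e^{-A^2/(2\tilde\sigma^2)}.$$

A bit $b$ will be encoded by the label

$$z=(-1)^bAS+\sigma\xi,\qquad S\sim\text{Bernoulli}(p). \tag{A.4}$$

(i) *At noise levels $\sigma\le\sigma_*$, almost every label with $S=1$ can be read.*

Call the label *right* if $(-1)^bz\ge\theta A$, and *wrong* if $(-1)^bz\le-\theta A$. The probabilities of these events do not depend on $b$. As $q\to\infty$, Gaussian tail bounds give

$$\mathrm{Prob}(\text{right})\ge p\left(1-e^{-(1-\theta)^2A^2/(2\sigma_*^2)}\right)=(1-o(1))p,$$

$$\mathrm{Prob}(\text{wrong})\le e^{-\theta^2A^2/(2\sigma_*^2)}=p^{(\theta\tilde\sigma/\sigma_*)^2}=o(p).$$

(ii) *At noise level $\bar\sigma$, the label carries far less information.*

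With $\varphi,\psi,\Lambda$ as in (A.2), let $\pi:=(1-p)\varphi+p\psi$. The density of (A.4) has the form $\pi(z)(1+(-1)^b\vartheta(z))$, where $\int\vartheta\pi=0$ and $|\vartheta|\le p\psi/\pi\le\min\{1,2p\Lambda\}$. Hence

$$\lambda:=\int\vartheta^2\pi\le p\int\min\{1,2p\Lambda\}\,\psi=p\,\mathbb E\{\min\{1,2p\Lambda(A+\bar\sigma\xi)\}\}.$$

For each fixed $\xi$, since $\tilde\sigma<\bar\sigma$,

$$p\Lambda(A+\bar\sigma\xi)\le\exp\left(-\frac{A^2}{2\tilde\sigma^2}+\frac{A^2}{2\bar\sigma^2}+\frac{A|\xi|}{\bar\sigma}\right)\to0\quad\text{as }q\to\infty.$$

Dominated convergence gives $\lambda=o(p)$.

(iii) *Definition of the problem.*

Let $H_2$ be the binary entropy, and choose $\zeta\in(0,1/2)$ with $(1+\delta/2)(1-H_2(\zeta))>1$. By steps (i) and (ii), we can fix $q$ so that, for all $\sigma\le\sigma_*$,

$$(1+\delta)\mathrm{Prob}(\text{right})\ge\left(1+\frac{3\delta}4\right)p,\qquad(1+\delta)\mathrm{Prob}(\text{wrong})\le\frac{\zeta p}2,\qquad\frac{2K\lambda}p\le\frac{\delta\ln2}4. \tag{A.5}$$

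Now $p$ and $A$ are constants. Let $\ell:=\lceil D\ln n\rceil$ and $N:=n^2\ell/p$. The constants in the bounds $e^{-\Omega(\ell)}$ below do not depend on $D$. We choose the constant $D$ so large that each of these bounds is $o(1/n)$.

An input is a *hint* with probability $1/n$, and *ordinary* otherwise. It also has independent uniform components

$$i\in\{1,\dots,n\},\qquad a\in\mathbb F_2^\ell,\qquad r\in\{0,1\}^n,\qquad w\in\{0,1\}^q.$$

A function is specified by $s_1,\dots,s_n\in\mathbb F_2^\ell$ and an $n$-bit key $k'$. Let the $i$-th bit of the key $k$ be the first bit of $s_i$. With pseudorandom functions $G$ and $G'$, having $1$ and $q$ output bits respectively, set

$$f(x):=\begin{cases}(-1)^{G_k(r)}A,&x\text{ ordinary},\\(-1)^{\langle a,s_i\rangle}A\,\mathbf 1\{w=G'_{k'}(r)\},&x\text{ a hint}.\end{cases} \tag{A.6}$$

The hints with index $i$ form *block* $i$, which has probability $n^{-2}$. For every fixed $f$, the indicator $S$ in (A.6) is Bernoulli$(p)$ and independent of $(i,a)$. So the labels of block $i$ follow (A.4) with $b=\langle a,s_i\rangle$.

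(iv) *Part (a) holds.*

In block $i$, each label with $|z|\ge\theta A$ gives a linear equation for $s_i$ through its sign. The learner selects the vector that violates the fewest equations. Exhaustive search is efficient, because $2^\ell$ is polynomial in $n$.

By (A.5) and Chernoff's bound, except with probability $e^{-\Omega(\ell)}$, the block has at least $\ell':=\lceil(1+\delta/2)\ell\rceil$ right labels and at most $\zeta\ell$ wrong ones. Then $s_i$ violates at most $\zeta\ell$ equations.

Given which labels are right, their vectors $a$ are independent and uniform. So any other candidate violates each of the first $\ell'$ right equations independently with probability $1/2$. The probability that some other candidate violates at most $\zeta\ell$ of them is at most

$$2^{\ell}\,2^{-(1-H_2(\zeta))\ell'}=e^{-\Omega(\ell)}.$$

A union bound over the blocks shows that $k$ is recovered with probability $1-o(1)$. The learner then predicts the ordinary inputs exactly, and zero on the hints.

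(v) *Part (b) holds.*

It suffices to consider $(1-\delta)N+1$ noiseless examples, including the test pair, and $KN$ examples at level $\bar\sigma$. Draw all the parameters uniformly. Since $k'$ is independent of the $s_i$, we can replace $G'_{k'}$ by a random function. Up to a negligible error, the indicators $S$ are then mutually independent and independent of the inputs.

Condition on the assignment of examples to blocks, and on the indicators of the noiseless hints. Except with probability $e^{-\Omega(\ell)}$, block $i$ contains $m_0\le(1-\delta/2)\ell$ noiseless examples with $S=1$, and $m_1\le2K\ell/p$ noisy examples. Its other examples do not depend on $s_i$.

Let $P_0$ be the law of the block when every bit $\langle a,s_i\rangle$ is replaced by a fresh fair coin. Given $s_i=s$, the likelihood ratio with respect to $P_0$ is

$$\mathcal L_s=\prod\left(1+(-1)^{\langle a,s\rangle}\vartheta(z)\right),$$

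where the product runs over the $m_0+m_1$ examples, and $\vartheta(z)=z/A$ for the noiseless ones. Under $P_0$, the variables $a$ and $z$ are independent and $\vartheta(z)$ is centered. Therefore,

$$\mathbb E_0\{\mathcal L_s\mathcal L_{s'}\}=\begin{cases}1,&s\ne s',\\2^{m_0}(1+\lambda)^{m_1},&s=s'.\end{cases}$$

Given $k$, the vector $s_i$ is uniform on $2^{\ell-1}$ values. By (A.5), the $\chi^2$-divergence of the law of the block from $P_0$ is thus at most

$$2^{-(\ell-1)}\,2^{(1-\delta/2)\ell}\,e^{2K\lambda\ell/p}\le2^{1-\delta\ell/4}.$$

The total variation distance is at most the square root of this quantity. The blocks are conditionally independent given $k$. So all of them can be replaced by their fair-coin versions, at a total cost $ne^{-\Omega(\ell)}=o(1)$ in total variation.

The hints can now be generated efficiently without $k$, and $G_k$ can be replaced by a random function. With probability $1-o(1)$, the test input is ordinary and has a fresh string $r$, so its label has an independent fair sign. Remark 2.1 applies.

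(vi) *Part (c) holds.*

On ordinary inputs, $f$ is one of at most $2^n$ functions with values $\pm A$. Step (vi) of Appendix 1 applies, with $n^{3/2}=o(N)$ examples. □

## Appendix 3: proofs of Propositions 3.4 and 3.5

Let $f$ take the values $\pm A$, and let the noise level be $\sigma$. Then $|z|$ has the law of $|A+\sigma\xi|$, independently of $x$ and $f$. Given $x$ and $|z|$, the sign of $z$ is incorrect with probability

$$\left(1+e^{2A|z|/\sigma^2}\right)^{-1}. \tag{A.7}$$

**Proof of Proposition 3.4.** Let $t:=2\sqrt{\ln N}$, so that $\mathrm{Prob}(|\xi|>t)\le2N^{-2}$. If $A\ge\bar\sigma t$, then the signs of $N$ labels are all correct with probability $1-o(1)$. Restore the values $\pm A$ and add fresh noise of level $\sigma_*$.

Otherwise, keep only the examples with

$$|z|\ge(\bar\sigma/\sigma_*)^2(A+\sigma_*t).$$

The threshold is $O(\sqrt{\ln N})$, so each example is kept with probability at least $N^{-O(1)}$, independently of its input. Thus $N^{O(1)}$ examples yield $N$ kept ones with probability $1-o(1)$.

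For each kept example, draw a fresh $Z=|A+\sigma_*\xi'|$. Except with probability $2N^{-2}$, we have $Z/\sigma_*^2\le|z|/\bar\sigma^2$. An independent flip can then raise the error probability (A.7) of the sign to $(1+e^{2AZ/\sigma_*^2})^{-1}$. Output the resulting sign times $Z$. The $N$ outputs are within $o(1)$, in total variation, of a training set at level $\sigma_*$, so the given learner can be run on them. □

**Proof of Proposition 3.5.** By (A.7), a label with $|z|=\gamma\omega A$ is an LPN sample of rate $(1+n^\gamma)^{-1}$. For constant $\gamma>0$, Gaussian tail estimates give

$$\mathrm{Prob}(|z|\ge\gamma\omega A)=n^{-\max\{\gamma\omega-1,\,0\}^2/(4\omega)+o(1)}. \tag{A.8}$$

At $\gamma=1$, this equals $n^{1-\beta+o(1)}$.

With $n^{\beta+\epsilon}$ examples, take $\gamma>1$ close enough to $1$. With probability $1-o(1)$, at least $2n$ labels pass the threshold in (A.8), the first $2n$ of them have correct signs, and their inputs span $\mathbb F_2^n$. Gaussian elimination finds $s$.

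With $n^{\beta-\epsilon}$ examples, take $\gamma<1$ close enough to $1$, so that the expected number of labels passing the threshold is $o(n)$. Draw all the magnitudes $|z|$ first. With probability $1-o(1)$, the examples that pass and the test pair can be generated from $n/2$ LPN samples of rate $0$. The others have rates in $[n^{-\gamma'},1/2]$, for any fixed $\gamma'\in(\gamma,1)$ and large $n$. By step (iii) of Appendix 1, all the signs can be replaced by independent fair coins, and Remark 2.1 applies. □
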